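\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={5.8in,8.2in},centering]{geometry}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\si}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\DD}{\mathrm D}
\newcommand{\gauss}{\mathsf n}
\newcommand{\Md}{M^\dagger}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ex}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
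\newtheorem{ass}[thm]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title[Exact matching conditions for guided proposals]{Exact matching conditions for the simulation of elliptic and hypo-elliptic conditional diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be a diffusion, conditioned on the value of $LX_T$ for a matrix $L$. Bierkens, van der Meulen and Schauer gave sufficient conditions under which the conditioned law has an explicit density with respect to the law of a guided proposal. For smooth coefficients we give conditions that are necessary and sufficient and involve only finitely many derivatives of the coefficients. We show that the weighted proposal always equals the conditioned law restricted to the paths that end in an explicit \emph{matching set}, described by a Lyapunov equation. Under H\"ormander's condition we also find the Lebesgue decomposition of the conditioned law with respect to any proposal whose guiding term has a pole of finite order at $T$. It is decided by comparing a limiting Hyv\"arinen score with a weighted codimension of the target. No growth conditions, heat kernel bounds or block structure are assumed. A conjectured matching condition turns out to be exact when rough components are observed and false when smooth components are observed.
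\end{abstract}

\maketitle

\section{Introduction}

Consider the $\RR^d$-valued solution of
\begin{equation}\label{eq:sde}
\dd X_t=b(t,X_t)\dd t+\si(t,X_t)\dd W_t,\qquad X_0=x_0,\qquad t\in[0,T],
\end{equation}
where $W$ is a Wiener process in $\RR^{d'}$ and $a=\si\si'$ may be singular. Given an $m\times d$ matrix $L$ of rank $m$ and $v\in\RR^m$, let $\PP^\star$ be the law of $X$ conditioned to end in
\[N=\{x\in\RR^d: Lx=v\}.\]
This bridge is the $h$-transform of $X$ by $\rho(t,x)$, the density of $LX_T$ at $v$ given $X_t=x$. Since $\rho$ is rarely known, one replaces it by the corresponding density $\tilde\rho$ of an auxiliary linear process
\[\dd\tilde X_t=\tilde b(t,\tilde X_t)\dd t+\tilde\si(t)\dd\tilde W_t,\qquad \tilde b(t,x)=\tilde B(t)x+\tilde\beta(t).\]
With $\tilde r=\nabla_x\log\tilde\rho$, the \emph{guided proposal} solves \eqref{eq:sde} with drift $b+a\tilde r$. We call its law $\PP^\circ$. Algorithms that use it rely on the formula
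\begin{equation}\label{eq:formula}
\frac{\dd\PP^\star}{\dd\PP^\circ}=\frac{\tilde\rho(0,x_0)}{\rho(0,x_0)}\,\Psi_T,\qquad \Psi_t=\exp\Big(\int_0^t\cG(s,X_s)\dd s\Big),
\end{equation}
where, with $\tilde a=\tilde\si\tilde\si'$ and $\tilde H=-\DD\tilde r$,
\[\cG=(b-\tilde b)'\tilde r-\tfrac12\tr\big[(a-\tilde a)(\tilde H-\tilde r\tilde r')\big].\]
In this paper we determine, for smooth coefficients, exactly when \eqref{eq:formula} is true, what its right-hand side represents when it is false, and exactly when $\PP^\star\ll\PP^\circ$.

\subsection{Literature review}
Delyon and Hu \cite{DH} proved absolute continuity for elliptic diffusions pulled by $(v-x)/(T-t)$, and Marchand \cite{Mar} adapted this pull to $L\ne I$. Guided proposals and formula \eqref{eq:formula} are due to Schauer, van der Meulen and van Zanten \cite{SMZ}. They treat the elliptic case with $L=I$, where the matching condition is $\tilde a(T)=a(T,v)$. Bierkens, van der Meulen and Schauer \cite{BMS} extended the formula to hypo-elliptic diffusions and general $L$. Corstanje, van der Meulen and Schauer \cite{CMS} gave sufficient conditions for general Markov processes and used them to admit hypo-elliptic models with state-dependent $\si$. Recently, van der Meulen \cite{vdM} proved an analogous formula for conditioning on a ray, with constant $\si$ and a bounded nonlinearity.

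These works give sufficient conditions. In the opposite direction, Barczy and Pap \cite{BP} showed that Brownian motions pulled by $-\alpha x/(T-t)$ have mutually singular laws for different $\alpha$; see also \cite{Li}. We know of no published necessary and sufficient condition on the coefficients of a general hypo-elliptic model.

\subsection{Review of \cite{BMS}}
We use the numbering of the arXiv version. Theorem 2.14 of \cite{BMS} proves \eqref{eq:formula} for globally Lipschitz coefficients. It assumes that the transition densities satisfy $p\lesssim\tilde p$, and that a polynomially growing scaling matrix can be found for which four inequalities hold uniformly in $x$ (Assumption 2.7 there). These inequalities exclude most state-dependent $\si$. The paper leaves the following questions open.
\begin{enumerate}
\item Are there conditions in terms of $b,\tilde b,\si,\tilde\si$ alone (Section 3 there)?
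\item Is equality of $LaL'$ and $L\tilde aL'$ at the endpoint the right restriction on $\tilde a(T)$, as conjectured in its Example 4.5?
\item Are its proposals for the FitzHugh--Nagumo model valid (Example 4.2)?
\item How should Marchand's guiding term be changed when smooth components are observed (Section 7.1)?
\end{enumerate}

\subsection{Approach}
We attach the matching condition to the individual points of $N$. Theorem \ref{thm:main} states that
\[\frac{\tilde\rho(0,x_0)}{\rho(0,x_0)}\,\Psi_T\dd\PP^\circ=\ind\{X_T\in\cM\}\dd\PP^\star\]
for an explicit closed set $\cM\subset N$. Theorem \ref{thm:leb} gives the Lebesgue decomposition of $\PP^\star$ with respect to $\PP^\circ$, and with respect to many other proposals. Together they answer (1). Questions (2)--(4) are then treated by short computations.

Unlike \cite{SMZ,BMS}, we never estimate how fast the proposal approaches $N$. Sufficiency in Theorem \ref{thm:main} is reduced to the integrability of $\tilde\rho\,\cG$ with respect to Lebesgue measure. For necessity, and for Theorem \ref{thm:leb}, we use the classical time reversal of diffusions (see \cite{HP}). Seen backwards from $T$, the bridge is locally dominated by a diffusion with smooth coefficients, to which stochastic Taylor expansions apply. Theorem \ref{thm:leb} also uses the score of Hyv\"arinen \cite{Hyv}, the derivative bounds of Kusuoka and Stroock \cite{KS,Kus}, and a version along $N$ of the privileged coordinates of sub-Riemannian geometry \cite{Bel}.

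\subsection{Two toy problems}
Let $\dd X_{t,1}=\varsigma(X_{t,2})\dd W_{t,1}$ and $\dd X_{t,2}=\dd W_{t,2}$, with $\varsigma$ smooth and positive. Observe $X_{T,1}$ and let $\tilde X$ be a standard Brownian motion. Then $\cM=\{y\in N:\varsigma(y_2)=1\}$. If $\varsigma=1$ on an interval but not everywhere, self-normalised importance sampling with weights $\Psi_T$ converges to a wrong limit: the bridge conditioned in addition on $\varsigma(X_{T,2})=1$.

Next, pull a scalar Brownian motion by $\alpha(v-x)/(T-t)$. The two numbers in Theorem \ref{thm:leb} are then $\Gamma=\alpha^2-2\alpha$ and $q=1$. Absolute continuity holds if and only if their sum $(\alpha-1)^2$ vanishes, in agreement with \cite{BP}.

\subsection{Outline}
Section \ref{sec:main} states the results and Section \ref{sec:ex} applies them. Section \ref{sec:end} describes the bridge near time $T$. The two theorems are proved in Sections \ref{sec:pf1} and \ref{sec:pf2}, and Section \ref{sec:disc} discusses their limits. Two auxiliary results are proved in the appendices.

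\subsection{Frequently used notation}\label{sec:not}
We write $\tau=T-t$ throughout. The symbol $\lesssim$ means inequality up to a constant factor, $\DD$ is the Jacobian in $x$, and $\gauss(\cdot\,;\Sigma)$ is the centred normal density with covariance $\Sigma$. The space-time generator of $X$ is $\cA=\partial_t+b'\nabla+\frac12\tr(a\nabla^2)$.

\subsubsection{The auxiliary process}
Let $L(t)$ solve $\dot L(t)=-L(t)\tilde B(t)$ with $L(T)=L$, and put
\[z(t,x)=v-\int_t^TL(s)\tilde\beta(s)\dd s-L(t)x,\qquad \Md(t)=\int_t^TL(s)\tilde a(s)L(s)'\dd s.\]
With $M=(\Md)^{-1}$ we have $\tilde\rho=\gauss(z;\Md)$, $\tilde r=L(t)'Mz$, $\tilde H=L(t)'ML(t)$ and $\cA z=-L(t)(b-\tilde b)$. The backward equation of $\tilde X$ gives $\cA\tilde\rho=\cG\tilde\rho$.

\subsubsection{The target set}
Let $\pi$ be the orthogonal projection onto $N$. Fix $t_0\in(0,T)$ with $T-t_0\le1$ such that $x\mapsto(z(t,x),\pi x)$ is a bijection onto $\RR^m\times N$ for $t\in[t_0,T]$. Let $\nu$ be Lebesgue measure on $N$, normalised so that $\dd x=J(t)\dd z\,\nu(\dd y)$ with $J(T)=1$. If $m=d$, then $\nu$ is a point mass.

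A smooth function that vanishes on a Borel set $A\subset N$ vanishes to infinite order at every Lebesgue density point of $A$. Indeed, a non-zero leading Taylor term would give an open cone that is free of zeros near that point.

\subsubsection{Path space}
From now on $X$ is the coordinate process on the continuous paths $[0,T)\to\RR^d\cup\{\infty\}$ absorbed at $\infty$, with filtration $(\cF_t)$. Proposals are thus allowed to explode. The law of \eqref{eq:sde} is $\PP$. Paths with a finite limit $X_T$ are identified with elements of $C([0,T],\RR^d)$. We set $\Psi_t=0$ after explosion. We set $\Psi_T=\lim_{t\uparrow T}\Psi_t$ if the path is bounded and this limit exists in $(0,\infty)$, and $\Psi_T=0$ otherwise. Finally $\rho_0=\rho(0,x_0)$ and $\tilde\rho_0=\tilde\rho(0,x_0)$.

\section{Main results}\label{sec:main}

The first assumption makes the bridge and the proposal well defined, and is in force throughout.

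\begin{ass}\label{ass:basic}
\begin{enumerate}
\item[(i)] The coefficients $b,\si$ are continuous, and locally Lipschitz in $x$ uniformly in $t$. Solutions of \eqref{eq:sde} do not explode.
\item[(ii)] There are Borel transition densities $p(s,x;t,y)$ that are continuous in $(t,y)\in(s,T]\times\RR^d$ and satisfy the Chapman--Kolmogorov equations. With $\rho(t,x)=\int_Np(t,x;T,y)\nu(\dd y)$ we have $0<\rho_0<\infty$.
\item[(iii)] The functions $\tilde B,\tilde\beta,\tilde\si$ are continuous and $\Md(t)$ is invertible for $t<T$.
\end{enumerate}
\end{ass}

Such densities exist if the coefficients are smooth and H\"ormander's condition (Section \ref{sec:ac}) holds everywhere. In that case solutions of the forward equation are smooth, and they and their derivatives are locally bounded by their $L^1$-norms. This gives the Chapman--Kolmogorov equations at every point. The condition on $\rho_0$ holds for almost every $v$ under the law of $LX_T$.

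The bridge $\PP^\star$ is defined by its density $\rho(t,X_t)/\rho_0$ with respect to $\PP$ on each $\cF_t$, $t<T$. We abbreviate $p(t,x)=p(0,x_0;t,x)$ and put $N_+=\{y\in N:p(T,y)>0\}$, a non-empty open subset of $N$.

\begin{ass}\label{ass:smooth}
The functions $b,\si,\tilde B,\tilde\beta,\tilde\si$ are $C^\infty$, up to and including $t=T$, and $\det\Md(t)\gtrsim\tau^n$ for some $n$.
\end{ass}

The bound on the determinant is automatic if the auxiliary coefficients are constant or real-analytic. It also follows from the hypotheses of \cite[Theorem 2.14]{BMS}. For smooth $b,\si$, Lemma \ref{lem:rev} shows that $X_T$ exists under $\PP^\star$ and has law $p(T,y)\nu(\dd y)/\rho_0$ on $N$.

\subsection{Existence of a scaling}
The scaling matrix, which has to be guessed in \cite{BMS}, is determined by the auxiliary process. Applying an orthogonal map of $\RR^m$ to $L$ and $v$ changes neither the measures nor the weights, and we do so freely.

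\begin{lem}\label{lem:scale}
Under Assumption \ref{ass:smooth}, after such a map, there are integers $0\le k_1\le\dots\le k_m$ with the following property. If $\Delta(t)=\diag(\tau^{-k_1},\dots,\tau^{-k_m})$, then
\[\tilde S_t=\Delta(t)L(t)\tilde\si(t)\qquad\text{and}\qquad G_t=\tau^{-1}\Delta(t)\Md(t)\Delta(t)\]
extend smoothly to $t=T$, with values $\tilde S$ and $G$, and $G$ is positive definite.
\end{lem}

\begin{proof}
The spaces $E_j=\{c\in\RR^m:c'L(t)\tilde\si(t)=O(\tau^j)\}$ decrease from $E_0=\RR^m$. If $E_j\neq\{0\}$, then $\det\Md(t)=O(\tau^{2j+1})$, so $E_j=\{0\}$ for large $j$. Take as coordinate vectors orthonormal bases of the spaces $E_j\cap E_{j+1}^\perp$, and let $k_i=j$ if the $i$-th vector lies in the $j$-th space. Then $\tilde S_t$ is smooth up to $T$, and so is
\[(G_t)_{il}=\int_0^1s^{k_i+k_l}\,(\tilde S_{T-\tau s}\tilde S_{T-\tau s}')_{il}\dd s.\]
If $c'Gc=0$, the rows of $\tilde S$ satisfy $\sum_{i:k_i=j}c_i\tilde S_i=0$ for every $j$. The component of $c$ in $E_j\cap E_{j+1}^\perp$ then lies in $E_{j+1}$. Hence $c=0$.
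\end{proof}

Call a function on $[0,T)\times\RR^d$ \emph{tame} if its product with some integer power of $\tau$ extends smoothly to $t=T$. Since $M=\tau^{-1}\Delta G_t^{-1}\Delta$, both $\tilde r$ and $\cG$ are tame.

\subsection{The matching set}
For $u\in\RR^m$, $y\in N$ and $t\in[t_0,T)$, let $x_t(u,y)$ be the point $x$ with $\Delta(t)z(t,x)=\sqrt\tau\,u$ and $\pi x=y$. Put
\[S_t(u,y)=\Delta(t)L(t)\,\si(t,x_t(u,y)),\qquad f_t(u,y)=\sqrt\tau\,\Delta(t)L(t)\,(b-\tilde b)(t,x_t(u,y)).\]

\begin{defn}\label{def:M}
The \emph{matching set} $\cM$ consists of those $y\in N$ for which there are matrices $S$ and $C$ such that
\begin{equation}\label{eq:limits}
\lim_{t\uparrow T}S_t(u,y)=S,\qquad\lim_{t\uparrow T}f_t(u,y)=Cu\qquad\text{for all }u\in\RR^m,
\end{equation}
and
\begin{equation}\label{eq:lyap}
SS'-\tilde S\tilde S'+CG+GC'=0.
\end{equation}
\end{defn}

This is a condition on finitely many Taylor coefficients. Expand in the variables $(\tau,z)$ at $(0,0)$ with $y$ fixed, and give $\tau$ weight $2$ and $z_i$ weight $2k_i+1$. Then \eqref{eq:limits} says that for each row $i$
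\begin{equation}\label{eq:jets}
\begin{aligned}
[L(t)\si]_i&=\tau^{k_i}S_i+(\text{terms of weight}>2k_i),\\
[L(t)(b-\tilde b)]_i&=\sum_{l:\,k_l<k_i}C_{il}\,\tau^{k_i-k_l-1}z_l+(\text{terms of weight}\ge2k_i).
\end{aligned}
\end{equation}
In particular $C_{il}=0$ unless $k_l<k_i$. There is an equivalent scalar test.

\begin{prop}\label{prop:M}
Under Assumption \ref{ass:smooth}, $y\in\cM$ if and only if $\tau\,\cG(t,x_t(u,y))\to0$ as $t\uparrow T$ for every $u$. The set $\cM$ is the common zero set of finitely many smooth functions on $N$.
\end{prop}

\subsection{The likelihood ratio}

\begin{thm}\label{thm:main}
Under Assumption \ref{ass:smooth},
\[\frac{\tilde\rho_0}{\rho_0}\,\Psi_T\dd\PP^\circ=\ind\{X_T\in\cM\}\dd\PP^\star.\]
In particular, \eqref{eq:formula} holds if and only if $N_+\subset\cM$.
\end{thm}

Taking total masses gives $\tilde\rho_0\,\EE^\circ\Psi_T=\int_\cM p(T,y)\nu(\dd y)$, which quantifies the mass lost by a mismatched proposal. If $b$ and $\si$ are real-analytic, then $\cM$ is either $N$ or $\nu$-null. In that case either \eqref{eq:formula} holds or $\Psi_T=0$ almost surely.

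The sufficiency argument also works without smoothness.

\begin{prop}\label{prop:rough}
Suppose only that Assumption \ref{ass:basic} holds and that $\tilde\rho\,(|\cG|+|\si'\tilde r|)$ is integrable on $[t_0,T)\times B$ for every ball $B$. Then \eqref{eq:formula} holds.
\end{prop}

Under Assumption 2.7 of \cite{BMS}, with the scaling $\Delta$ and exponent $\alpha$ given there, $u=\tau^{-1/2}\Delta z$ has bounded covariance under $\gauss(z;\Md)\dd z$, and $|\cG|+|\si'\tilde r|\lesssim(\tau^{-1/2}+\tau^{\alpha-1})(1+|u|^2)$. So Proposition \ref{prop:rough} recovers the theorem of \cite{BMS}, without the comparison $p\lesssim\tilde p$.

\subsection{Absolute continuity}\label{sec:ac}
It can happen that $\PP^\star\ll\PP^\circ$ although \eqref{eq:formula} fails (Example \ref{ex:coinc}), so absolute continuity needs its own criterion. Let $b,\si$ be smooth, let $e$ be any tame $\RR^d$-valued function, and let $\PP^e$ be the law of \eqref{eq:sde} with drift $b+ae$. Guided proposals correspond to $e=\tilde r$.

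Write $\cA=V_0+\frac12\sum_{j=1}^{d'}V_j^2$, where $V_1,\dots,V_{d'}$ are the columns of $\si$ and $V_0$ is $\partial_t$ plus the Stratonovich drift. Give $V_0$ weight $2$ and the other $V_j$ weight $1$. A \emph{bracket} is one of these fields or an iterated commutator of them. Weights add under commutators and products. Every bracket other than $V_0$ is \emph{spatial}, that is, it has no $\partial_t$-component. H\"ormander's condition holds at a point if the spatial brackets span $\RR^d$ there.

For $y\in N$, let $n_j(y)$ be the dimension of the span of the vectors $LU(T,y)$, where $U$ runs over the spatial brackets of weight at most $j$. The \emph{weighted codimension} of $N$ at $y$ is
\[q(y)=\sum_{j\ge1}j\,\big(n_j(y)-n_{j-1}(y)\big).\]

The second ingredient is the Hyv\"arinen score of the guiding term. With $g=\si'e$, it is
\begin{equation}\label{eq:gamma}
\gamma=e'ae+2\dv(ae)=|g|^2+2\sum_{j\ge1}(V_jg_j+g_j\dv V_j).
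\end{equation}
Put $\hat b_i=-b_i+\sum_l\partial_la_{il}$ and
\begin{equation}\label{eq:Ahat}
\hat\cA=-\partial_t+\hat b'\nabla+\tfrac12\tr(a\nabla^2)=-\cA+\sum_{j\ge1}\big(V_j^2+(\dv V_j)V_j\big).
\end{equation}
Choose $K\ge1$ such that $\tau^K\gamma$ is smooth, and define
\begin{equation}\label{eq:Gamma}
\Gamma(y)=\lim_{r\downarrow0}\sum_{j=0}^{K-1}\frac{r^{j+1-K}}{j!}\,\hat\cA^j(\tau^K\gamma)(T,y).
\end{equation}
Lemma \ref{lem:Lambda} shows that the limit exists in $(-\infty,\infty]$. Like $q(y)$, it depends on finitely many derivatives at $(T,y)$.

\begin{thm}\label{thm:leb}
Let $b,\si$ be smooth, let $e$ be tame, and let H\"ormander's condition hold at $(T,y)$ for all $y\in N_+$. Then $\Gamma+q\ge0$ almost everywhere on $N_+$, and the restriction of $\PP^\star$
\begin{itemize}
\item to $\{\Gamma(X_T)+q(X_T)=0\}$ is absolutely continuous with respect to $\PP^e$;
\item to $\{\Gamma(X_T)+q(X_T)>0\}$ is singular with respect to $\PP^e$.
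\end{itemize}
In particular, $\PP^\star\ll\PP^e$ if and only if $\Gamma=-q$ almost everywhere on $N_+$.
\end{thm}

A probabilistic form of \eqref{eq:Gamma} is convenient. Multiply $b$ and $\si$ by a smooth, compactly supported function of $x$ that equals $1$ on $\{|x|\le R\}$, where $R>|y|$, and form $\hat b$ from these coefficients. Let $\hat\PP^y$ be the law of the solution of
\begin{equation}\label{eq:Xhat}
\dd\hat X_r=\hat b(T-r,\hat X_r)\dd r+\si(T-r,\hat X_r)\dd\hat W_r,\qquad\hat X_0=y.
\end{equation}
This process stays in a fixed compact set. For a function $\varphi$ we write $\varphi[r]=\varphi(T-r,\hat X_r)$. Iterating Dynkin's formula shows that the sum in \eqref{eq:Gamma} equals $r\,\hat\EE^y\gamma[r]+O(r)$. Hence
\begin{equation}\label{eq:Gamma2}
\Gamma(y)=\lim_{r\downarrow0}r\,\hat\EE^y\gamma[r].
\end{equation}
Under $\hat\PP^y$, the symbol $O(\cdot)$ always refers to the $L^2$-norm.

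\section{Tractable hypo-elliptic models}\label{sec:ex}

In this section Assumption \ref{ass:smooth} holds, as does H\"ormander's condition on $\{T\}\times N_+$. One computation of $\Gamma$ serves for all examples.

\begin{lem}\label{lem:comp}
Let $k\in\{0,1\}$. Suppose that $\si'e=\tau^{-k-1}Pw$ and $(\DD w)\si=-\tau^k\Sigma$, where $P,\Sigma$ and the $\RR^m$-valued function $w$ are smooth up to $T$. At $(T,y)$, suppose that $w=0$ and that $P=(2k+1)\Sigma'A$ with $A$ symmetric and positive definite. If $k=1$, suppose also that $\cA w$ and $V_j\cA w$, $j\geq1$, vanish there. Then, with $Q=\Sigma\Sigma'(T,y)$,
\[\Gamma(y)+(2k+1)m=(2k+1)\tr\big[(AQ-I)^2\big],\]
which is positive unless $AQ=I$.
\end{lem}

\begin{proof}
By \eqref{eq:Ahat} and It\^o's formula, $(\hat\cA w)[r]=O(r^k)$. Hence
\[w[r]=-\Sigma(T,y)\int_0^rs^k\dd\hat W_s+O(r^{k+1}).\]
It follows that $r\,\hat\EE^y|g[r]|^2\to(2k+1)\tr(AQAQ)$ and $r\,\hat\EE^y\dv(ae)[r]\to-(2k+1)\tr(AQ)$. Now use \eqref{eq:Gamma2} and the fact that $AQ$ is similar to a symmetric matrix.
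\end{proof}

\begin{ex}\label{ex:rough}{\bf Rough components observed.}
Let $\tilde Q=L\tilde a(T)L'$ be invertible. Then
\[\cM=\{y\in N:La(T,y)L'=L\tilde a(T)L'\},\]
and $\PP^\star$ restricted to $\{X_T\notin\cM\}$ is singular with respect to $\PP^\circ$. So the conjectured condition, imposed on all of $N_+$, is equivalent both to \eqref{eq:formula} and to $\PP^\star\ll\PP^\circ$.

{\it Proof:} All $k_i$ vanish, $S=L\si(T,y)$ and $C=0$. Lemma \ref{lem:comp} applies with $k=0$, $w=z$ and $A=\tilde Q^{-1}$. Since $q\ge m$, we get $\Gamma+q>0$ off $\cM$.
\end{ex}

\begin{ex}\label{ex:smooth}{\bf Smooth components observed.}
Let $L\si\equiv0$ and $L\tilde\si\equiv0$. Put $L_1=L\tilde B(T)$ and let $\tilde Q=L_1\tilde a(T)L_1'$ be invertible. Then
\[\cM=\{y\in N:\ Lb(T,y)=L\tilde b(T,y),\ \ L_1a(T,y)L_1'=L_1\tilde a(T)L_1'\}.\]
If $L_1\si(T,y)$ has rank $m$ on $N_+$, then $\PP^\star$ restricted to $\{X_T\notin\cM\}$ is again singular.

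{\it Proof:} Since $L(t)=L+\tau L_1+O(\tau^2)$, all $k_i$ equal $1$, $G=\tilde Q/3$ and $S=L_1\si(T,y)$. With $c(y)=L(b-\tilde b)(T,y)$ we have $f_t=\tau^{-1/2}c(y)+O(\sqrt\tau)$. This gives $\cM$.

Spatial brackets of weight at most $2$ take values in $\ker L$, so $q\ge3m$. At a density point of $\{c=0\}$, the derivatives of $c$ along the columns of $\si$ vanish. There Lemma \ref{lem:comp} applies with $k=1$, $w=z$ and $A=\tilde Q^{-1}$. If $c(y)\ne0$, then $z[r]=rc(y)+O(r^{3/2})$. Hence $g[r]=3r^{-1}S'\tilde Q^{-1}c(y)+O(r^{-1/2})$ and $\dv(ae)[r]=O(r^{-1})$, so $\Gamma(y)=\infty$.
\end{ex}

\begin{ex}\label{ex:exist}{\bf Existence of a valid auxiliary process.}
Let $L\si\equiv0$ and let $Q=(L\DD b)\,a\,(L\DD b)'$ be invertible on $\{T\}\times N_+$. Then \eqref{eq:formula} holds for some auxiliary process satisfying Assumption \ref{ass:smooth} if and only if, on $N_+$, the function $Lb(T,\cdot)$ agrees with an affine function and $Q(T,\cdot)$ is constant.

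{\it Proof:} Suppose $N_+\subset\cM$. If $k_1=0$, the first rows of $S$ and $C$ vanish. Then \eqref{eq:lyap} gives $\tilde S_1=0$, contradicting $G_{11}>0$. So all $k_i\ge1$, and convergence of $f_t$ forces $Lb=L\tilde b$ on $\{T\}\times N_+$. Differentiating along the columns of $\si$ shows that $L\tilde B(T)\si=L(\DD b)\si$ there, a matrix of rank $m$. Convergence of $S_t$ now forces all $k_i=1$. Thus $C=0$ and $Q=SS'=\tilde S\tilde S'$.

Conversely, take constant coefficients with $L\tilde b$ equal to the affine function and $\tilde\si=\si(T,y_*)$ for some $y_*\in N_+$. Example \ref{ex:smooth} gives $N_+\subset\cM$.
\end{ex}

\begin{ex}{\bf The conjectured condition is not sufficient.}
In Example 4.5 of \cite{BMS}, $d=2$, $b_1=\tilde b_1=(x_2-x_1)/10$, $\si=(0,\,2+\frac12\cos x_2)'$ and $\tilde\si=(0,\frac52)'$. For $L=[1\ \ 0]$, both $LaL'$ and $L\tilde aL'$ vanish identically. Yet Example \ref{ex:smooth} gives $\cM=\{\cos y_2=1\}$, so $\PP^\star$ and $\PP^\circ$ are mutually singular. By Example \ref{ex:exist}, no other auxiliary process in our class restores \eqref{eq:formula}. The simulation in \cite{BMS}, carried out with observation noise and on a finite grid, did not reveal this. The two experiments there with $L=[1\ \ 1]$ agree with Example \ref{ex:rough}.
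\end{ex}

\begin{ex}{\bf FitzHugh--Nagumo model.}
Here $b_1=(x_1-x_1^3-x_2+s)/\eps$, the function $b_2$ is affine, $\si=(0,\varsigma)'$ with a constant $\varsigma\ne0$, and $L=[1\ \ 0]$. There is no explosion, since $x'b(x)\lesssim1+|x|^2$, and H\"ormander's condition holds everywhere. Take constant auxiliary coefficients with $\tilde\si=(0,\tilde\varsigma)'$ and $\tilde\varsigma\tilde B_{12}\ne0$. By Example \ref{ex:smooth}, formula \eqref{eq:formula} holds if $\tilde b_1(v,\cdot)=b_1(v,\cdot)$ and $\tilde\varsigma^2=\varsigma^2$. In every other case the two laws are singular. The linearisation used in \cite{BMS} satisfies both equalities.
\end{ex}

\begin{ex}\label{ex:mar}{\bf A guiding term without matching.}
Let $L\si\equiv0$ and let the matrix $Q(t,x)$ of Example \ref{ex:exist} be invertible everywhere. For $\alpha>0$ put
\[e=\alpha\,\tau^{-2}(L\DD b)'Q^{-1}\big(v-Lx-\tau Lb\big).\]
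Then $\PP^\star\ll\PP^e$ if $\alpha=3$, and the laws are singular otherwise. This is a closed-form analogue of Marchand's term for smooth components, and it also covers the models excluded by Example \ref{ex:exist}.

{\it Proof:} The vectors $L[V_j,V_0]$ are the columns of $L(\DD b)\si$, so $q=3m$. For $w=v-Lx-\tau Lb$ we have $\cA w=-\tau\cA(Lb)$. Apply Lemma \ref{lem:comp} with $k=1$ and $A=\frac\alpha3Q^{-1}$.
\end{ex}

\begin{ex}\label{ex:coinc}{\bf The two criteria differ.}
Let $b=(x_2,0)'$, $\si=(0,1)'$, $L=I$ and $v=0$. For $\lambda\ge12$ take $\tilde b=0$ and
\[\tilde\si(t)=\frac1{\sqrt{4\lambda-36}}\begin{bmatrix}-\sqrt{12}\,\tau&0\\ \sqrt{12}&\sqrt{\lambda-12}\end{bmatrix},\qquad\text{so that}\qquad M(t)=\begin{bmatrix}\lambda\tau^{-3}&6\tau^{-2}\\6\tau^{-2}&4\tau^{-1}\end{bmatrix}.\]
For $\lambda=12$ one finds $\tilde\rho=\rho$, so $\cG=0$ and $\cM=N$. Here $C\ne0$: the error in the drift compensates the error in the diffusivity. The guiding term $a\tilde r$ does not depend on $\lambda$, so $\PP^\circ=\PP^\star$ for all $\lambda$. But the diagonal entry of \eqref{eq:lyap} for the rough coordinate reads $1=\lambda/(4\lambda-36)$. Hence \eqref{eq:formula} fails for $\lambda>12$.
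\end{ex}

\section{Behaviour of the bridge near the endpoint}\label{sec:end}

\subsection{Changes of measure}
For a guiding term $ae$ put
\begin{equation}\label{eq:Lambda}
\Lambda_t=-\int_0^te'(\dd X_s-b\dd s)+\frac12\int_0^te'ae\dd s.
\end{equation}
Apply Girsanov's theorem up to the exit times of growing balls. It shows that, for $t<T$, the restriction of $\PP^e$ to $\cF_t\cap\{X_t\ne\infty\}$ has density $\exp(-\Lambda_t)$ with respect to $\PP$. For $e=\tilde r$, It\^o's formula and $\cA\tilde\rho=\cG\tilde\rho$ identify this density as $\tilde\rho(t,X_t)/(\tilde\rho_0\Psi_t)$. So, as in \cite{SMZ,CMS}, for $\cF_t$-measurable $F\ge0$,
\begin{equation}\label{eq:girs}
\tilde\rho_0\,\EE^\circ[F\Psi_t]=\EE[F\tilde\rho(t,X_t)].
\end{equation}

For Borel $\theta\colon N\to[0,1]$ let $\rho_\theta(t,x)=\int\theta(y)p(t,x;T,y)\nu(\dd y)$. The $\PP$-martingale $\rho_\theta(t,X_t)/\rho_0$ is the density process of a measure $\PP^\star_\theta\le\PP^\star$.

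\begin{lem}\label{lem:approx}
Let $h(t,\cdot)\ge0$ vanish outside a fixed ball, and let $h(t,x)\dd x\to\theta\nu$ weakly as $t\uparrow T$. If $F$ is bounded and $\cF_s$-measurable with $s<T$, then $\EE[Fh(t,X_t)]$ and $\EE[Fh(t,X_T)]$ both tend to $\rho_0\,\EE^\star_\theta F$.
\end{lem}

\begin{proof}
The variables $p(s,X_s;t,x)$ and their expectations $p(t,x)$ are continuous in $(t,x)\in(s,T]\times\RR^d$. By Scheff\'e's lemma, so is $p_F(t,x)=\EE[Fp(s,X_s;t,x)]$. The two expectations are the integrals of $h(t,\cdot)$ against $p_F(t,\cdot)$ and $p_F(T,\cdot)$. Both tend to $\int\theta\,p_F(T,\cdot)\dd\nu=\EE[F\rho_\theta(s,X_s)]$.
\end{proof}

If $\kappa\colon\RR^d\to[0,1]$ is continuous with compact support, the lemma applies to $h=\kappa\tilde\rho$ with $\theta=\kappa|_N$. This is seen in the coordinates $(z,\pi x)$.

\subsection{Time reversal}
In the rest of this section $b$ and $\si$ are smooth. The next lemma is proved in Appendix \ref{app:rev}.

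\begin{lem}\label{lem:rev}
\begin{enumerate}
\item[(i)] Under $\PP^\star$ the limit $X_T$ exists and lies in $N$, and $\dd\PP^\star_\theta=\theta(X_T)\dd\PP^\star$.
\item[(ii)] For $\kappa$ as above, the measures $\dd\mu_\eps=\rho_0^{-1}\kappa(X_T)\,\gauss(v-LX_T;\eps I)\dd\PP$ converge weakly on $C([0,T],\RR^d)$ to $\PP^\star_\kappa$ as $\eps\downarrow0$.
\item[(iii)] On the event $\{\sup_{[t_0,T]}|X|<R\}$, the $\PP^\star$-law of $(X_{T-r})_{r\le T-t_0}$ is bounded by a multiple of $\int_{|y|<R}\hat\PP^y\,\nu(\dd y)$.
\end{enumerate}
\end{lem}

We use (iii) as follows. Suppose that, for every $R$, a statement about the reversed path holds almost surely, or in probability, under $\hat\PP^y$ for almost every $y\in A$ with $|y|<R$. Then it holds in the same sense under $\PP^\star$ on $\{X_T\in A\}$.

\subsection{Stochastic Taylor expansions}
Fix $y\in N$. For smooth $\varphi$, let $\ord\varphi\in\{0,1,\dots,\infty\}$ be the least weight of a product $V_{i_1}\cdots V_{i_l}$, $l\ge0$, with $V_{i_1}\cdots V_{i_l}\varphi(T,y)\ne0$. For tame $\varphi$ put $\ord\varphi=\ord(\tau^K\varphi)-2K$ with $K$ large. The next lemma shows that the choice of $K$ is immaterial. We have $\ord(\varphi\psi)\ge\ord\varphi+\ord\psi$, and $\ord(V_j\varphi)\ge\ord\varphi-1$ for $j\ge1$.

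Recall that a non-constant element of a finite sum of Wiener chaoses has a density \cite{Shi}. Hence a non-zero element is almost surely non-zero.

\begin{lem}\label{lem:taylor}
If $\varphi$ is tame and $\ord\varphi\ge n$, then under $\hat\PP^y$
\[\varphi[r]=\xi(r)+O(r^{(n+1)/2}).\]
Here $\xi(r)$ is a power of $r$ times a linear combination of iterated It\^o integrals. It is homogeneous: $\eps^{-n/2}\xi(\eps\,\cdot)$ is the same functional of $\eps^{-1/2}\hat W_{\eps\,\cdot}$ as $\xi$ is of $\hat W$. If $\ord\varphi=n$, then $\xi(r)\neq0$ almost surely for each $r>0$.
\end{lem}

\begin{proof}
It suffices to treat smooth $\varphi$ and $n\ge0$. By \eqref{eq:Ahat}, a product of the operators $\hat\cA,V_1,\dots,V_{d'}$ is a combination, with smooth coefficients, of products of $V_0,\dots,V_{d'}$ of no larger weight, and conversely. Here $\hat\cA$ has weight $2$. So the order may be computed with $\hat\cA$ in place of $V_0$.

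Iterating It\^o's formula (see \cite[Chapter 5]{KP}) writes $\varphi[r]$ as a sum over the products of weight at most $n$. Each term is the value of the product applied to $\varphi$ at $(T,y)$, times the corresponding iterated integral. The remainder consists of iterated integrals of weight at least $n+1$ with bounded integrands. Only the terms of weight $n$ survive, and they form $\xi$.

Distinct iterated integrals are linearly independent as processes, by induction and uniqueness of the semimartingale decomposition. So if $\ord\varphi=n$, then $\xi$ is not the zero process. By homogeneity each $\xi(r)$ is then a non-zero element of a finite sum of chaoses.
\end{proof}

The weight can therefore not converge through cancellations alone.

\begin{lem}\label{lem:taub}
Under Assumption \ref{ass:smooth}, $\tau\,\cG(t,X_t)\ind\{\Psi_T>0\}\to0$ in $\PP^\star$-probability.
\end{lem}

\begin{proof}
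Fix $y$ and let $n=\ord\cG$. If $n\ge-1$, then $r\cG[r]\to0$ in $\hat\PP^y$-probability. Let $n\le-2$ and take $\xi$ from Lemma \ref{lem:taylor}. As $\xi$ is continuous and not the zero process, there are $0<r_1<r_2$ such that $I=\int_{r_1}^{r_2}\xi(r)\dd r$ is a non-zero element of a finite sum of chaoses. So $I\ne0$ almost surely. By homogeneity,
\[\eps^{-1-n/2}\int_{\eps r_1}^{\eps r_2}\cG[r]\dd r\to I\quad\text{in law as }\eps\downarrow0.\]
Since $-1-n/2\ge0$, the left-hand side tends to $0$ on the event that the improper integral $\int_{0+}\cG[r]\dd r$ converges. That event has probability at most $\hat\PP^y(|I|\le\delta)$ for every $\delta>0$, so it is null. Now apply Lemma \ref{lem:rev}(iii).
\end{proof}

\section{Proofs of Propositions \ref{prop:M} and \ref{prop:rough} and Theorem \ref{thm:main}}\label{sec:pf1}

\subsection{Proof of Proposition \ref{prop:M}}
For maps $S(u)$ and $f(u)$ put
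\[\cR[S,f](u)=2f'G^{-1}u+|S'G^{-1}u|^2-\tr(SS'G^{-1}),\]
and define $\cR_t$ in the same way with $G_t$ in place of $G$. At $x=x_t(u,y)$, the expressions for $\tilde r$ and $\tilde H$ give
\begin{equation}\label{eq:Gscaled}
2\tau\cG=\cR_t[S_t,f_t]-\cR_t[\tilde S_t,0],\qquad \sqrt\tau\,\si'\tilde r=S_t'G_t^{-1}u.
\end{equation}
Substitute $z_i=\tau^{k_i+1/2}u_i$ in Taylor's formula in the variables $(\tau,z)$. For some $n$ this gives
\begin{equation}\label{eq:expand}
(S_t,\,f_t,\,\tau\cG)=\sum_{j=-n}^0\tau^{j/2}\big(S^{(j)},f^{(j)},P^{(j)}\big)(u,y)+O\big(\sqrt\tau\,(1+|u|)^n\big),
\end{equation}
uniformly while $x_t(u,y)$ stays in a bounded set. The terms are polynomials in $u$ whose coefficients are smooth in $y$. It suffices to prove that $y\in\cM$ if and only if all $P^{(j)}(\cdot,y)$ vanish.

Row $i$ of $S^{(j)}$ comes from monomials of weight $2k_i+j$, and entry $i$ of $f^{(j)}$ from monomials of weight $2k_i-1+j$. As $j\le0$, both weights are smaller than that of $z_i$. So these maps are \emph{triangular}: their $i$-th rows depend only on $u_1,\dots,u_{i-1}$.

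Suppose that \eqref{eq:limits} holds, and let $E$ be the left-hand side of \eqref{eq:lyap}. Then $\tr C=0$, and \eqref{eq:Gscaled} gives
\[2\tau\cG\to u'G^{-1}EG^{-1}u-\tr(EG^{-1}).\]
This vanishes for all $u$ if and only if $E=0$.

It remains to derive \eqref{eq:limits} from the vanishing of all $P^{(j)}(\cdot,y)$. Put $S^{(j/2)}=0$ for odd $j$, and let all terms with index below $-n$ be zero. Suppose that $(S^{(j/2)},f^{(j)})\ne0$ for some $j<0$, and take the least such $j$. By \eqref{eq:Gscaled}, $\cR[S^{(j/2)},f^{(j)}]=2P^{(j)}=0$, which contradicts Lemma \ref{lem:rigid}. Hence $S_t\to S^{(0)}$ and $f_t\to f^{(0)}$, and $\cR[S^{(0)},f^{(0)}]=\cR[\tilde S,0]$. By the same lemma, $S^{(0)}$ is constant and $f^{(0)}$ is linear. \qed

\subsection{Two inequalities between measures}
Put $\dd\QQ=(\tilde\rho_0/\rho_0)\Psi_T\dd\PP^\circ$. The following lemma uses only Assumption \ref{ass:basic}.

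\begin{lem}\label{lem:sandwich}
\begin{enumerate}
\item[(i)] $\QQ\le\PP^\star$.
\item[(ii)] Let $h\in C^{1,2}([t_0,T)\times\RR^d)$ be as in Lemma \ref{lem:approx}, with $h\le\tilde\rho$. If $|\cA h|+h|\cG|$ is integrable on $[t_0,T)\times\RR^d$, then $\PP^\star_\theta\le\QQ$.
\end{enumerate}
\end{lem}

\begin{proof}
By the monotone class theorem it suffices to compare the integrals of an $\cF_{s_0}$-measurable $F$ with values in $[0,1]$, for $s_0<T$.

(i) Let $\kappa=1$ on $\{|x|\le R\}$. Fatou's lemma, \eqref{eq:girs} and Lemma \ref{lem:approx} give
\[\tilde\rho_0\,\EE^\circ[F\Psi_T;\ \sup|X|\le R]\le\lim_{t\uparrow T}\EE[F\kappa(X_t)\tilde\rho(t,X_t)]\le\rho_0\,\EE^\star F.\]
Let $R\to\infty$.

(ii) Choose $R$ such that $h=0$ for $|x|\ge R$. For $s\in(s_0\vee t_0,T)$ put
\[\eta=\inf\{t\ge s:|X_t|\ge R\},\qquad A_t=\int_s^t|\cG(r,X_r)|\dd r.\]
The process $\Psi_t\exp(-2A_t)\ind\{\eta>t\}$ decreases on $[s,T)$ and is bounded by the $\PP^\circ$-integrable variable $\Psi_s$. Its limit is $0$ unless the path is bounded and $A_T<\infty$. In all cases the limit is at most $\Psi_T$. Use \eqref{eq:girs}, then $h\le\tilde\rho$ and $h(\eta,X_\eta)=0$, and then It\^o's formula:
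\begin{align*}
\rho_0\int F\dd\QQ&\ge\lim_{t\uparrow T}\EE\big[F\tilde\rho(t,X_t)\exp(-2A_t);\ \eta>t\big]\\
&\ge\limsup_{t\uparrow T}\EE\big[Fh(t\wedge\eta,X_{t\wedge\eta})\exp(-2A_{t\wedge\eta})\big]\\
&\ge\EE[Fh(s,X_s)]-\int_s^T\!\!\int\big(|\cA h|+2h|\cG|\big)\,p(t,x)\dd x\dd t.
\end{align*}
The density $p$ is bounded on $[t_0,T]\times\{|x|\le R\}$. So the last line tends to $\rho_0\,\EE_\theta^\star F$ as $s\uparrow T$.
\end{proof}

For $h=\kappa\tilde\rho$ with $\kappa\in C^{1,2}$ we have
\begin{equation}\label{eq:Ah}
\cA h=\tilde\rho\,\big(\kappa\cG+\cA\kappa+(\si'\nabla\kappa)'\si'\tilde r\big).
\end{equation}
Proposition \ref{prop:rough} follows by taking smooth, compactly supported functions $\kappa(x)$ that increase to $1$.

\subsection{Proof of Theorem \ref{thm:main}}
By Lemma \ref{lem:sandwich}(i), it suffices to show that $\QQ\ge\ind\{X_T\in\cM\}\PP^\star$ and that $\QQ(X_T\notin\cM)=0$. The last assertion of the theorem then follows, because $N_+\setminus\cM$ is open in $N$ and so is null only if it is empty.

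\emph{Paths that end in $\cM$.} The set $\cM$ may have positive measure and empty interior, so we use a shrinking cut-off. Let $\mathcal K\subset\cM$ be a compact set of density points of $\cM$. Choose smooth $\chi_l\colon N\to[0,1]$, $l\ge0$, equal to $1$ where $\dist(y,\mathcal K)\le2^{-l-1}$ and to $0$ where $\dist(y,\mathcal K)\ge2^{-l}$, with $|\nabla^j\chi_l|\lesssim2^{jl}$ for $j=1,2$. Then $\chi_{l+1}\le\chi_l$. Let $\chi(t,\cdot)=\chi_l$ at $\tau=16^{-l}$, and interpolate smoothly and monotonically by convex combinations. Then $\chi(t,\cdot)$ decreases to $\ind_{\mathcal K}$, so
\[\int_{t_0}^T\!\!\int|\partial_t\chi|\dd\nu\dd t<\infty.\]
Take a smooth, compactly supported $\psi\colon\RR^m\to[0,1]$ with $\psi(0)=1$. Put $\kappa=\chi(t,\pi x)\psi(z(t,x))$ and $h=\kappa\tilde\rho$. Then $h\dd x\to\ind_{\mathcal K}\nu$ weakly, and
\[|\nabla\kappa|\lesssim\tau^{-1/4},\qquad|\cA\kappa|\lesssim|\partial_t\chi|+\tau^{-1/2}.\]

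The coefficients of $P^{(j)}$ for $j\le0$, and of $S^{(j)}$ for $j<0$, vanish on $\cM$. Hence they vanish to infinite order on $\mathcal K$. On the support of $\kappa$ we have $\dist(\pi x,\mathcal K)\le2\tau^{1/4}$, so there they are bounded by a multiple of any power of $\tau$. By \eqref{eq:Gscaled} and \eqref{eq:expand},
\[|\cG|+|\si'\tilde r|\lesssim\tau^{-1/2}(1+|u|)^{n'}\]
on that support, for some $n'$. Moreover,
\begin{equation}\label{eq:gauss}
\tilde\rho(t,x)\dd x=J(t)\,\gauss(u;G_t)\dd u\,\nu(\dd y).
\end{equation}
With \eqref{eq:Ah} we obtain $\int(|\cA h|+h|\cG|)\dd x\lesssim\tau^{-3/4}+\int|\partial_t\chi|\dd\nu$, which is integrable in $t$. Lemmas \ref{lem:sandwich}(ii) and \ref{lem:rev}(i) give $\QQ\ge\ind\{X_T\in\mathcal K\}\PP^\star$. An increasing sequence of such sets $\mathcal K$ exhausts $\cM$ up to a $\nu$-null set.

\emph{Paths that end outside $\cM$.} The measure $\QQ$ is carried by paths with $\Psi_T>0$ that converge to a point of $N$, and $\cM$ is closed. So it suffices to show, for all $s\in(t_0,T)$ and $R>0$, that $\QQ(E)=0$ for
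\[E=\{\Psi_T\le2\Psi_t,\ |X_t|\le R\text{ and }\pi X_t\notin\cM\text{ for all }t\in[s,T)\}.\]
By Lemma \ref{lem:taub} and $\QQ\le\PP^\star$, there are $\delta_t\to0$ with $\QQ(|\tau\cG(t,X_t)|>\delta_t)\to0$. By \eqref{eq:girs} and \eqref{eq:gauss}, for a sufficiently large ball $B$,
\begin{align*}
\QQ\big(E\cap\{|\tau\cG(t,X_t)|\le\delta_t\}\big)&\le\frac2{\rho_0}\,\EE\big[\tilde\rho(t,X_t);\ |X_t|\le R,\ \pi X_t\notin\cM,\ |\tau\cG(t,X_t)|\le\delta_t\big]\\
&\lesssim\int_{(N\cap B)\setminus\cM}\int\ind\{|\tau\cG(t,x_t(u,y))|\le\delta_t\}\,\gauss(u;G_t)\dd u\,\nu(\dd y).
\end{align*}
For $y\notin\cM$, let $P^{(j)}(\cdot,y)$ be the first non-zero polynomial in \eqref{eq:expand}. Outside its zero set, which is Lebesgue-null, $|\tau\cG(t,x_t(u,y))|$ has a positive or infinite limit. By dominated convergence the last integral tends to $0$. Hence $\QQ(E)=0$. \qed

\section{Proof of Theorem \ref{thm:leb}}\label{sec:pf2}

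On $\cF_t$, the density of $\PP^\star$ with respect to $\PP^e$ is
\[\mathcal D_t=\rho_0^{-1}\rho(t,X_t)\exp(\Lambda_t).\]
Let $t_l=T-\exp(-l)$ for large integers $l$. By martingale convergence, $\mathcal D_{t_l}$ has a limit $\mathcal D\in(0,\infty]$ under $\PP^\star$. The absolutely continuous and singular parts of $\PP^\star$ are its restrictions to $\{\mathcal D<\infty\}$ and $\{\mathcal D=\infty\}$; see \cite[Section 4.3]{Dur}. The following lemmas give the growth of the two factors of $\mathcal D_t$. In them, $\Gamma$ and $q$ are evaluated at $X_T$, and all statements refer to $\PP^\star$.

\begin{lem}\label{lem:Lambda}
The limit \eqref{eq:Gamma} exists in $(-\infty,\infty]$ for every $y\in N$, and $\Lambda_{t_l}/l\to\Gamma/2$ in probability. On $\{\Gamma<\infty\}$, almost surely $\liminf_l(\Lambda_{t_l}-l\Gamma/2)<\infty$.
\end{lem}

\begin{lem}\label{lem:lower}
For each $\delta>0$, the probability that $\log\rho(t_l,X_{t_l})<l(q/2-\delta)$ tends to $0$.
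\end{lem}

\begin{lem}\label{lem:upper}
Almost surely, $\limsup_l\big(\log\rho(t_l,X_{t_l})-lq/2\big)<\infty$.
\end{lem}

On $\{\Gamma+q>0\}$, Lemmas \ref{lem:Lambda} and \ref{lem:lower} show that $\mathcal D_{t_l}\to\infty$ in probability, so $\mathcal D=\infty$. On $\{\Gamma+q\le0\}$, Lemmas \ref{lem:Lambda} and \ref{lem:upper} give
\[\liminf_l\big(\log\mathcal D_{t_l}-l(\Gamma+q)/2\big)<\infty.\]
Thus $\mathcal D<\infty$ on $\{\Gamma+q=0\}$. On $\{\Gamma+q<0\}$ we get $\mathcal D=0$, so this event is null. This proves the theorem, given the lemmas.

\subsection{Proof of Lemma \ref{lem:Lambda}}
Let $t_0<t<T$ and $r_0=T-t_0$. Under $\PP$, the symmetric Riemann sums of $e'\dd X$ over $[t_0,t]$ converge in probability to
\[\int_{t_0}^te'\dd X_s+\frac12\int_{t_0}^t\tr(a\DD e)\dd s.\]
These sums change sign under time reversal. So under $\hat\PP^y$, on paths that stay in $\{|x|<R\}$, they converge to
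\[-\int_\tau^{r_0}g[r]'\dd\hat W_r-\int_\tau^{r_0}\big(e'\hat b+\tfrac12\tr(a\DD e)\big)[r]\dd r.\]
The two limits agree under $\PP^\star$, by Lemma \ref{lem:rev}(iii) and because $\PP^\star\ll\PP$ on $\cF_t$. Since $e'(b+\hat b)+\tr(a\DD e)=\dv(ae)$, we conclude from \eqref{eq:Lambda} that $\Lambda_t-\Lambda_{t_0}$ is the functional
\[\hat\Lambda(\tau)=\int_\tau^{r_0}g[r]'\dd\hat W_r+\frac12\int_\tau^{r_0}\gamma[r]\dd r\]
of the reversed path. It therefore suffices to study $\hat\Lambda$ under $\hat\PP^y$ for fixed $y$. Let $n=\min_j\ord g_j$. By \eqref{eq:gamma}, $\ord\dv(ae)\ge n-1$.

\emph{The case $n\le-2$.} By Lemma \ref{lem:taylor}, $\hat\EE^y|g[r]|^2$ is of exact order $r^n$, while $\dv(ae)[r]=O(r^{(n-1)/2})=o(r^n)$. So $\Gamma(y)=\infty$. The stochastic integral in $\hat\Lambda(\tau)$ and the integral of $\dv(ae)$ are both $O(\tau^{(n+1)/2})$. The remaining term is at least $\frac12\int_\tau^{2\tau}|g[r]|^2\dd r$. Divided by $\tau^{n+1}$, this converges in law to $\frac12\int_1^2|\xi(r)|^2\dd r$, where $\xi$ is the leading term of $g$. The limit is almost surely positive. Hence $\hat\Lambda(\tau)/\log(1/\tau)\to\infty$ in probability.

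\emph{The case $n\ge-1$.} Now $\ord\gamma\ge-2$. Lemma \ref{lem:taylor} gives $g[r]=\xi(r)+O(1)$ and $\gamma[r]=\xi_*(r)+O(r^{-1/2})$, with $\xi$ and $\xi_*$ homogeneous of orders $-1$ and $-2$. So $\Gamma(y)=\hat\EE^y\xi_*(1)$ is finite. Put
\[\Theta_i=\int_{\exp(-i-1)}^{\exp(-i)}\big(\xi(r)'\dd\hat W_r+\tfrac12\xi_*(r)\dd r\big).\]
This sequence is stationary by homogeneity, and has mean $\Gamma(y)/2$. It is ergodic, because its tail $\sigma$-field is trivial by Blumenthal's law. The increment of $\hat\Lambda$ over the $i$-th interval is $\Theta_i+O(\exp(-i/2))$. So $\hat\Lambda(\exp(-l))-\sum_{0\le i<l}\Theta_i$ converges almost surely, and the ergodic theorem gives the asserted limit.

By a theorem of Kesten \cite{Kes}, the partial sums of a stationary sequence almost surely grow at least linearly on the event that they tend to $+\infty$. The partial sums of $\Theta_i-\Gamma(y)/2$ are $o(l)$, so their lower limit is almost surely less than $+\infty$. \qed

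\subsection{Localisation}
Extend $b$ and $\si$ smoothly beyond time $T$, and fix $y_0\in N_+$. Choose spatial brackets $Y_1,\dots,Y_m$ of weights $q_1\le\dots\le q_m$ such that the vectors $LY_i(T,y_0)$ are independent and exactly $n_j(y_0)$ of the weights are at most $j$, for each $j$. Let $B$ be a small open ball around $y_0$, and put
\[N_0=\{y\in N\cap B:n_j(y)=n_j(y_0)\text{ for all }j\}.\]
On $N_0$ we have $q=\sum_iq_i$. For $y\in N_0$ and every spatial bracket $U$ of weight $j$,
\begin{equation}\label{eq:adapted}
U(T,y)\in\operatorname{span}\{Y_i(T,y):q_i\le j\}+\ker L.
\end{equation}
There are countably many possible sequences $(n_j)$. So countably many sets $N_0$ cover $N_+$, however small the balls are. It suffices to prove Lemmas \ref{lem:lower} and \ref{lem:upper} on $\{X_T\in N_0\}$.

\subsection{Proof of Lemma \ref{lem:lower}}
The composition of flows
\begin{equation}\label{eq:chart}
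(s_0,\dots,s_m,y)\mapsto\exp(s_mY_m)\circ\dots\circ\exp(s_1Y_1)\circ\exp(s_0V_0)(T,y),\qquad y\in N,
\end{equation}
is a chart near $(T,y_0)$ in which $t=T+s_0$. We take $B$ so small that $\{T\}\times\overline B$ lies in this chart. For $i\ge1$ let $\zeta_i$ be the coordinate function $s_i$. On $\{T\}\times N$ we have
\begin{equation}\label{eq:ordered}
V_0^{\alpha_0}Y_1^{\alpha_1}\cdots Y_m^{\alpha_m}\zeta_i=\partial_s^\alpha s_i\big|_{s=0},
\end{equation}
which vanishes whenever the product has weight less than $q_i$.

We claim that $U_1\cdots U_k\zeta_i(T,y)=0$ for almost every $y\in N_0$, whenever the brackets $U_1,\dots,U_k$ have total weight less than $q_i$. For $k=0$ this is clear. Assume it for $k-1$. Interchanging two adjacent factors changes the product by a product of $k-1$ brackets of the same weight. So, almost everywhere on $N_0$, the order of the factors is irrelevant. Also, $U_2\cdots U_k\zeta_i$ vanishes almost everywhere on $N_0$. By Section \ref{sec:not}, so do its derivatives along $\ker L$. If $U_1$ is spatial, \eqref{eq:adapted} therefore lets us replace it by a combination of fields $Y_j$ of no larger weight. Bring each spatial factor to the front in turn, replace it, and finally reorder. We are left with products of the form \eqref{eq:ordered}, which proves the claim.

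Thus $\ord\zeta_i\ge q_i$ at almost every $y\in N_0$. For $\delta>0$ put
\[B_t=\{x\in B:|\zeta_i(t,x)|\le\tau^{q_i/2-\delta}\text{ for }i=1,\dots,m\}.\]
Lemmas \ref{lem:taylor} and \ref{lem:rev}(iii) give $\PP^\star(X_T\in N_0,\,X_t\notin B_t)\to0$. The volume of $B_t$ is $\lesssim\tau^{q/2-m\delta}$, and $X_t$ has density $p\rho/\rho_0$ under $\PP^\star$. Hence
\[\PP^\star\big(X_t\in B_t,\ \rho(t,X_t)<\tau^{-q/2+(m+1)\delta}\big)\lesssim\tau^\delta.\]
As $\delta$ is arbitrary, the lemma follows. \qed

\subsection{Proof of Lemma \ref{lem:upper}}
We use the following estimate of Kusuoka and Stroock \cite{KS}, in the form proved by Kusuoka \cite{Kus}; see also \cite[Theorem 6]{CLL}. Let the vector fields of a Stratonovich equation be bounded with bounded derivatives of all orders. Suppose that every bracket other than the drift field is a $C_b^\infty$-combination of a fixed finite family of such brackets. Then, for such brackets $U_1,\dots,U_k$ of total weight $j$, the semigroup satisfies
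\begin{equation}\label{eq:KS}
\|P_\tau(U_1\cdots U_k\varphi)\|_\infty\lesssim\tau^{-j/2}\|\varphi\|_\infty,\qquad\varphi\in C_c^\infty,\quad 0<\tau\le1.
\end{equation}

Take a neighbourhood of $(T,y_0)$ on which finitely many spatial brackets span $\RR^d$. Take smooth cut-offs $\psi_1,\psi_2$ with compact support in it, such that $\psi_1=1$ near $(T,y_0)$ and $\psi_2=1$ near the support of $\psi_1$. Let $X^\flat$ have drift $\psi_2b$ and diffusion coefficient $[\psi_2\si\ \ (1-\psi_1)I]$. Finitely many of its spatial brackets span $\RR^d$ uniformly. So \eqref{eq:KS} applies to the space-time process $(t,X^\flat_t)$.

Let $w=p^\flat(t,x;T,\cdot)$ be the transition density of $X^\flat$, which is smooth. By duality, \eqref{eq:KS} says that $\|U_k^*\cdots U_1^*w\|_{L^1}\lesssim\tau^{-j/2}$, where $U^*=-U-\dv U$ at time $T$. Induction on $k$ gives
\[\|U_k\cdots U_1w\|_{L^1}\lesssim\tau^{-j/2}\quad\text{uniformly in }x.\]

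Near $(T,y_0)$ the $Y_i$ are brackets of $X^\flat$ as well. For smooth $\varphi$ and a fixed small $\delta>0$,
\[|\varphi(y)|\le\int_0^\delta\big(\delta^{-1}|\varphi|+|Y_i\varphi|\big)(\exp(sY_i)y)\dd s.\]
Apply this to $w$ with $i=1,\dots,m$ in turn, and integrate over $y\in B\cap\{Ly=v'\}$. For small $B$ and $\delta$, the composition of the flows, as in \eqref{eq:chart} with $s_0=0$, is injective with Jacobian bounded below, uniformly in $v'$. Hence, uniformly in $x$ and $v'$,
\begin{equation}\label{eq:trace}
\int_{B\cap\{Ly=v'\}}w\lesssim\sum_{\alpha\in\{0,1\}^m}\|Y_m^{\alpha_m}\cdots Y_1^{\alpha_1}w\|_{L^1}\lesssim\tau^{-q/2}.
\end{equation}

Take $B$ so small and $s$ so close to $T$ that $\psi_1=1$ on $[s,T]\times B$. The event $E=\{X_t\in B\text{ for all }t\in[s,T]\}$ is open in $C([0,T],\RR^d)$. For $t\in[s,T)$, local uniqueness gives
\[\PP(E,\ X_T\in\dd y\mid\cF_t)\le\ind_B(y)\,p^\flat(t,X_t;T,y)\dd y.\]
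Take $\kappa=1$ on $B$ in Lemma \ref{lem:rev}(ii). For bounded, continuous, $\cF_t$-measurable $F\ge0$, the portmanteau theorem and \eqref{eq:trace} give
\[\EE^\star[F\ind_E]\le\liminf_{\eps\downarrow0}\int_EF\dd\mu_\eps\lesssim\tau^{-q/2}\,\EE F.\]
This means that $\rho(t,X_t)\,\PP^\star(E\mid\cF_t)\lesssim\tau^{-q/2}$ almost surely. By L\'evy's zero--one law, $\PP^\star(E\mid\cF_{t_l})\to1$ almost surely on $E$. As $s\uparrow T$, the events $E$ increase to $\{X_T\in B\}$. \qed

\section{Discussion}\label{sec:disc}

\subsection{Choice of the auxiliary process}
With a partial observation, one linear process has to match $X$ at every reachable point of $N$. Examples \ref{ex:rough} and \ref{ex:exist} show how restrictive this is. If the diffusivity of an observed rough component depends on a hidden coordinate, or the drift of an observed smooth component is nonlinear in one, the guiding term has to adapt to the state, as in \cite{Mar} or Example \ref{ex:mar}. Theorem \ref{thm:leb} tests any tame candidate by a finite computation.

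\subsection{What is not covered}
The necessity statements use smoothness of the coefficients. We do not claim that $\PP^\circ\ll\PP^\star$: our assumptions do not rule out proposals that explode or miss $N$, and such paths get weight zero. Theorem \ref{thm:leb} does not supply a tractable density beyond the situation of Theorem \ref{thm:main}. Finally, we give no bounds on the variance of the weights.

\appendix

\section{Time reversal of the conditioned process}\label{app:rev}

\begin{proof}[Proof of Lemma \ref{lem:rev}]
Cut off $b$ and $\si$ outside $\{|x|\le R\}$ as in \eqref{eq:Xhat}. For these coefficients the formal adjoint of $\cA$ is $\hat\cA+c$, where $c=-\dv b+\frac12\sum_{i,l}\partial_i\partial_la_{il}$ is bounded. Let $\cA\varphi=0$ and $(\hat\cA+c)\hat\varphi=0$ on a time interval, with terminal and initial data in $C_c^\infty$ respectively. Both solutions are smooth with compact support, and $\int\varphi\hat\varphi\dd x$ is constant in time. By the Feynman--Kac formula, the two evolutions are in duality with respect to Lebesgue measure. The Markov property extends this to finite-dimensional distributions, and hence to path functionals. So, if $s\in[t_0,T)$ and $F\ge0$ is a Borel functional of the path on $[s,T]$ that vanishes unless the path stays in $\{|x|<R\}$, then
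\begin{equation}\label{eq:dual}
\EE F(X)=\int\hat\EE^x\Big[F(\hat X_{T-\cdot})\,p(s,\hat X_{T-s})\exp\Big(\int_0^{T-s}c[r]\dd r\Big)\Big]\dd x.
\end{equation}

By Lemma \ref{lem:approx}, $\mu_\eps\to\PP^\star_\kappa$ setwise on each $\cF_s$. Fix $\delta>0$ and take $R$ large. By \eqref{eq:dual}, the mass $\mu_\eps(\sup_{t\in[s,T]}|X_t-X_T|>\delta)$ is the integral against $\rho_0^{-1}\kappa(x)\gauss(v-Lx;\eps I)\dd x$ of
\[p(T,x)-\hat\EE^x\Big[p(s,\hat X_{T-s})\exp\Big(\int_0^{T-s}c[r]\dd r\Big);\ \sup_{r\le T-s}|\hat X_r-x|\le\delta\Big].\]
As $s\uparrow T$, this tends to $0$ uniformly on the support of $\kappa$, because $p$ is continuous and $\hat X$ has bounded coefficients. Hence $(\mu_\eps)$ is tight on $C([0,T],\RR^d)$ along any sequence $\eps\downarrow0$. Every limit agrees with $\PP^\star_\kappa$ on each $\cF_s$. This proves (ii), and shows that $\PP^\star_\kappa$ is carried by paths that converge to a point of $N$.

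For a second cut-off $\kappa_1$, (ii) gives $\dd\PP^\star_{\kappa_1\kappa}=\kappa_1(X_T)\dd\PP^\star_\kappa$. Let $\kappa\uparrow1$ and use a monotone class argument in $\kappa_1$ to obtain (i).

For (iii), take $s=t_0$ and $F$ bounded and continuous in \eqref{eq:dual}, and take $\kappa=1$ on $\{|x|\le R\}$. The function $x\mapsto\hat\EE^xF(\hat X_{T-\cdot})$ is continuous and vanishes for $|x|\ge R$. By (ii) and \eqref{eq:dual},
\[\EE^\star F=\lim_{\eps\downarrow0}\int F\dd\mu_\eps\lesssim\lim_{\eps\downarrow0}\int\gauss(v-Lx;\eps I)\,\hat\EE^xF(\hat X_{T-\cdot})\dd x=\int\hat\EE^yF(\hat X_{T-\cdot})\,\nu(\dd y).\]
The paths that stay in $\{|x|<R\}$ form an open set, so the inequality extends to Borel $F$.
\end{proof}

\section{Triangular polynomial maps}

\begin{lem}\label{lem:rigid}
Let $S(u)$ and $f(u)$ be polynomial maps whose $i$-th rows depend only on $u_1,\dots,u_{i-1}$. If $\cR[S,f]$ is a quadratic form plus a constant, then $S$ is constant and $f$ is linear. If $\cR[S,f]=0$, then $S=0$ and $f=0$.
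\end{lem}

\begin{proof}
Write $G=\Upsilon\Upsilon'$ with $\Upsilon$ lower triangular. Replacing $S(u)$ and $f(u)$ by $\Upsilon^{-1}S(\Upsilon u)$ and $\Upsilon^{-1}f(\Upsilon u)$ preserves triangularity and reduces the problem to $G=I$. Then
\[\cR[S,f]=|S_m|^2u_m^2+2\Big(f_m+\sum_{i<m}u_i\,S_iS_m'\Big)u_m-|S_m|^2+\cR_-,\]
where $\cR_-$ is the same expression for the first $m-1$ rows. Only the displayed powers of $u_m$ depend on $u_m$. We use induction on $m$.

In the first case $|S_m|^2$ is constant, so the polynomial $S_m$ is bounded and hence constant. Then $\cR_-$ is a quadratic form plus a constant. By induction, $S_i$ is constant and $f_i$ is linear for $i<m$. The coefficient of $u_m$ is a linear form, so $f_m$ is linear. In the second case we find in turn $S_m=0$, $f_m=0$ and $\cR_-=0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BP} M. Barczy and G. Pap (2010). $\alpha$-Wiener bridges: singularity of induced measures and sample path properties. \emph{Stoch. Anal. Appl.} 28, 447--466.
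\bibitem{Bel} A. Bella\"iche (1996). The tangent space in sub-Riemannian geometry. In \emph{Sub-Riemannian Geometry}, Progr. Math. 144, Birkh\"auser, 1--78.
\bibitem{BMS} J. Bierkens, F. van der Meulen and M. Schauer (2020). Simulation of elliptic and hypo-elliptic conditional diffusions. \emph{Adv. Appl. Probab.} 52, 173--212. arXiv:1810.01761.
\bibitem{CMS} M. Corstanje, F. van der Meulen and M. Schauer (2023). Conditioning continuous-time Markov processes by guiding. \emph{Stochastics} 95. arXiv:2111.11377.
\bibitem{CLL} D. Crisan, C. Litterer and T. Lyons (2013). Kusuoka--Stroock gradient bounds for the solution of the filtering equation. arXiv:1311.0480.
\bibitem{DH} B. Delyon and Y. Hu (2006). Simulation of conditioned diffusion and application to parameter estimation. \emph{Stochastic Process. Appl.} 116, 1660--1675.
\bibitem{Dur} R. Durrett (2019). \emph{Probability: Theory and Examples}, 5th edition. Cambridge University Press.
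\bibitem{HP} U. G. Haussmann and \'E. Pardoux (1986). Time reversal of diffusions. \emph{Ann. Probab.} 14, 1188--1205.
\bibitem{Hyv} A. Hyv\"arinen (2005). Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.} 6, 695--709.
\bibitem{Kes} H. Kesten (1975). Sums of stationary sequences cannot grow slower than linearly. \emph{Proc. Amer. Math. Soc.} 49, 205--211.
\bibitem{KP} P. E. Kloeden and E. Platen (1992). \emph{Numerical Solution of Stochastic Differential Equations}. Springer.
\bibitem{Kus} S. Kusuoka (2003). Malliavin calculus revisited. \emph{J. Math. Sci. Univ. Tokyo} 10, 261--277.
\bibitem{KS} S. Kusuoka and D. Stroock (1987). Applications of the Malliavin calculus, Part III. \emph{J. Fac. Sci. Univ. Tokyo Sect. IA Math.} 34, 391--442.
\bibitem{Li} X.-M. Li (2016). Generalised Brownian bridges: examples. arXiv:1612.08716.
\bibitem{Mar} J.-L. Marchand (2011). Conditioning diffusions with respect to partial observations. arXiv:1105.1608.
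\bibitem{vdM} F. van der Meulen (2026). Conditioning diffusions on a terminal bearing. arXiv:2610.13659.
\bibitem{SMZ} M. Schauer, F. van der Meulen and H. van Zanten (2017). Guided proposals for simulating multi-dimensional diffusion bridges. \emph{Bernoulli} 23, 2917--2950.
\bibitem{Shi} I. Shigekawa (1980). Derivatives of Wiener functionals and absolute continuity of induced measures. \emph{J. Math. Kyoto Univ.} 20, 263--289.
\end{thebibliography}

\end{document}
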